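# A Greedy Proof of the Optimal Zero-Error Rate for Computing under Pairwise Shared Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes $X$ and $g(Y)$, and a decoder that observes $Y$ must compute $f(X,Y)$ without error. The source $(X,Y)$ is finite and memoryless. Charpenay, Le Treust and Roumy showed that, under a condition called "pairwise shared side information", the optimal rate is an average of Körner graph entropies. We give a short, self-contained proof of their theorem. For achievability, we list products of independent sets greedily and send the position of the first one that contains the source sequence. For the converse, we project the set of sequences sharing a codeword onto each coordinate. The proof needs only the inequalities of Kraft and Jensen and elementary properties of entropy. It uses no types, no typical sequences, no random coding and no earlier theorem on graph entropy. Under the same condition, the greedy code of blocklength $n$ is within $O((\log n)/n)$ of the optimal rate.

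## I. Introduction

In the setting of Figure 1, a memoryless source produces pairs $(X_t,Y_t)$. The encoder sees $X^n$ and a coarse version $Z_t=g(Y_t)$ of each $Y_t$. The decoder sees $Y^n$ and the encoder's message, and it must output every value $f(X_t,Y_t)$ correctly. One may think of $Y_t$ as a query about the data $X_t$, of which the encoder knows only the category. How many bits per symbol must be sent on average?

```
X^n ---> Encoder ---- rate R ----> Decoder ---> (f(X_t,Y_t)), t <= n
            ^                         ^
            |                         |
    (g(Y_t)), t <= n                 Y^n
```
*Fig. 1. The coding problem.*

The case where $g$ is constant and $f(x,y)=x$ goes back to Witsenhausen [3]. Its variable-length version is the "restricted inputs" problem of Alon and Orlitsky [4], whose optimal rate Koulgi et al. [5] identified with the complementary graph entropy. For "unrestricted inputs", Alon and Orlitsky showed that the rate is the graph entropy of Körner [6]. Orlitsky and Roche [7] solved the computing problem with vanishing error probability.

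Charpenay, Le Treust and Roumy [1, Theorem IV.6] found a single-letter formula for the problem of Figure 1 under "pairwise shared side information"; see also [2]. The proof in [1] first expresses the rate as a limit of chromatic entropies and splits the $n$-letter graph into OR products. Three lemmas then prefix each color with the type of $Z^n$, merge isomorphic components, and average over types. Each type class is handled by three results taken from [4]: the coding theorem for OR powers, the additivity of graph entropy, and its comparison with chromatic entropy.

In this paper, we prove the same theorem, under the same hypothesis, directly from the definition of a code. None of the steps or imported results above is needed. The main point is that a greedy cover compares with mutual information after one application of Jensen's inequality. This comparison holds for any distribution, so it applies to each sequence $z^n$ separately, whatever its type.

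The ingredients have precedents. Greedy covering and its harmonic bound are due to Johnson [8] and Lovász [9]. The closest argument we know is that of Cardinal, Fiorini, Joret, Jungers and Munro [10, Theorem 2], who compare greedy coloring with graph entropy for perfect graphs with the uniform distribution. We borrow their plan of turning the greedy order into weights whose sum is bounded on every independent set. We weight by position in the list, and Jensen's inequality takes the place of their use of perfect graph theory. Greedy lists of distortion balls are used by Saito, Yagi and Matsushima [11], and harmonic normalization of a rank by Arıkan [12]. One-shot bounds with a logarithmic gap to mutual information were obtained by random selection by Posner and Rodemich [13] and by Li and El Gamal [14]. Our converse is the usual rate-distortion converse [15, Chapter 10], with a set in the role of the reproduction symbol.

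Section II fixes the model. Section III states an upper bound that holds without the pairwise hypothesis, and Section IV states the main theorem. Section V gives an example, and Section VI contains the proof.

## II. Problem statement

We write $x^n=(x_1,\dots,x_n)$, and $\log$ is in base 2. As in [1], the data are:

- finite sets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal U$, and a distribution $P_{X,Y}$ whose two marginals have full support;
- functions $f:\mathcal X\times\mathcal Y\to\mathcal U$ and $g:\mathcal Y\to\mathcal Z$.

We take $g$ to be onto, which loses no generality. The pairs $(X_t,Y_t)$ are independent with distribution $P_{X,Y}$, and we set $Z=g(Y)$ and $Z_t=g(Y_t)$.

**Definition II.1 (Zero-error code, optimal rate).** An $(n,R_n)$-zero-error code is a pair of maps $\phi_e:\mathcal X^n\times\mathcal Z^n\to\{0,1\}^*$ and $\phi_d:\mathcal Y^n\times\{0,1\}^*\to\mathcal U^n$ with three properties:

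1. the whole image of $\phi_e$ is prefix-free;
2. the expected length of $\phi_e(X^n,Z^n)$ is $nR_n$;
3. whenever $P_{X,Y}(x_t,y_t)>0$ and $z_t=g(y_t)$ for all $t$,

$$\phi_d\big(y^n,\phi_e(x^n,z^n)\big)=\big(f(x_t,y_t)\big)_{t\le n}.\tag{1}$$

The optimal rate $R^*$ is the infimum of $\lim_n R_n$ over all sequences of such codes for which the limit exists.

We use two textbook facts about prefix-free codes [15, Chapter 5]. A prefix-free code with lengths $\ell_1,\dots,\ell_N$ exists if $\sum_k2^{-\ell_k}\le1$ (Kraft's inequality). A random word taking values in a prefix-free set has expected length at least its entropy.

## III. General setting

A probabilistic graph $G$ is a finite graph together with a distribution on its vertices. A set of vertices is independent if it contains no edge, and $\Gamma(G)$ is the family of independent sets.

**Definition III.1 (Körner graph entropy).** Let $V$ be a random vertex with the distribution of $G$. Then

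$$H_\kappa(G)=\min_{V\in W\in\Gamma(G)}I(V;W),\tag{2}$$

where $W$ ranges over the random independent sets that contain $V$ with probability one.

**Definition III.2 (Auxiliary graph [1]).** For $z\in\mathcal Z$, the graph $G_z^f$ has vertex set $\mathcal X$ and distribution $P_{X|Z=z}$. Two vertices $x,x'$ are adjacent if some $y\in g^{-1}(z)$ satisfies both $P_{X,Y}(x,y)P_{X,Y}(x',y)>0$ and $f(x,y)\ne f(x',y)$.

We abbreviate

$$R_\kappa=\sum_{z\in\mathcal Z}P_Z(z)\,H_\kappa(G_z^f).\tag{3}$$

**Theorem III.3 (Greedy code).** *For every $n\ge1$, there is an $(n,R_n)$-zero-error code with*

$$R_n\le R_\kappa+\frac{2\log(1+n\ln|\mathcal X|)+1}{n}.\tag{4}$$

The code is described in Section VI. It is deterministic, but we make no claim that it can be computed efficiently.

## IV. Pairwise shared side information

**Definition IV.1 ([1]).** The pair $(P_{X,Y},g)$ has "pairwise shared side information" if

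$$\forall z\in\mathcal Z,\ \forall x,x'\in\mathcal X,\ \exists y\in g^{-1}(z):\quad P_{X,Y}(x,y)P_{X,Y}(x',y)>0.\tag{5}$$

**Theorem IV.2 (Charpenay, Le Treust and Roumy).** *Under (5), every $(n,R_n)$-zero-error code satisfies $R_n\ge R_\kappa$, and*

$$R^*=\sum_{z\in\mathcal Z}P_Z(z)\,H_\kappa(G_z^f).\tag{6}$$

The proof is in Section VI, where (5) is used only once, in Lemma 2. The full-support formula of [1, Theorem IV.8] follows from (6).

**Corollary IV.3 (Full support).** *Let $j(x,z)=(f(x,y))_{y\in g^{-1}(z)}$. If $P_{X,Y}$ has full support, then*

$$R^*=H\big(j(X,Z)\,\big|\,Z\big).\tag{7}$$

*Proof.* Full support implies (5). Condition on $Z=z$ and put $J=j(X,z)$. Two symbols are nonadjacent in $G_z^f$ exactly when $j(\cdot,z)$ takes the same value on both. Thus any $W$ allowed in (2) determines $J$, so $I(X;W)\ge H(J)$. Equality holds for $W=\{x:j(x,z)=J\}$. Now average over $z$. ∎

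## V. Example

This example shows that every graph can occur in Theorem IV.2, and that hypothesis (5) cannot simply be dropped.

Let $G$ be a graph on $\mathcal X$, with $|\mathcal X|\ge2$ and $P_X$ of full support. Let $g$ be constant, and let $Y$ be the unordered pair formed by $X$ and a uniformly chosen other vertex. Put $f(x,y)=x$ if $y$ is an edge of $G$, and $f(x,y)=*$ otherwise. Distinct symbols $x,x'$ share the pair $\{x,x'\}$ and no other. Hence (5) holds, the auxiliary graph is $G$, and $R^*=H_\kappa(G)$.

Take for $G$ the pentagon on $\mathbb Z_5$, with $X$ uniform. Independent sets have at most two elements, so $H(X|W)\le1$ in (2). Equality holds when $W$ is chosen uniformly from the two independent pairs containing $X$. Therefore $R^*=\log(5/2)\approx1.322$.

Now let $Y$ be uniform on the two edges containing $X$. The auxiliary graph is unchanged, but (5) fails. Following the classical pentagon code [16], [3], encode two symbols by $x_2-2x_1\in\mathbb Z_5$. Distinct inputs with the same message differ by $(d,2d)$ with $d\ne0$. One of $d$ and $2d$ equals $\pm2$, so no $y^2$ is compatible with both inputs. This gives $R^*\le\frac12\log5\approx1.161$.

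In this last code, the inputs with a given message project onto all of $\mathbb Z_5$ in each coordinate. Lemma 2 shows that (5) forces such projections to be independent.

## VI. Proof of Theorems III.3 and IV.2

### A. Definitions

A *box* for $z^n$ is a set $S_1\times\dots\times S_n\subseteq\mathcal X^n$ with $S_t\in\Gamma(G^f_{z_t})$ for every $t$. Singletons are boxes, so the boxes for $z^n$ cover $\mathcal X^n$. We also write

$$L_N=\sum_{k=1}^N\frac1k\le1+\ln N.$$

### B. Main proof

We use two lemmas, both proved in Section VI-C. The first gives the code, and the second gives the converse.

**Lemma 1 (Greedy cover).** *Let $V$ be a random element of a set of size $N$, and let $\mathcal B$ be a family of subsets covering that set. There are $B_1,\dots,B_N\in\mathcal B$ covering the support of $V$ such that the index $K=\min\{k:V\in B_k\}$ satisfies*

$$\mathbb E[\log K]\le I(V;W)+\log L_N\tag{8}$$

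*for every random set $W$ with $V\in W\in\mathcal B$.*

**Lemma 2 (Projection).** *Assume (5), and let $(\phi_e,\phi_d)$ be a zero-error code. For every word $m$, every $z^n$ and every $t$, the set*

$$S_t(m,z^n)=\{x_t:\ x^n\in\mathcal X^n,\ \phi_e(x^n,z^n)=m\}$$

*is independent in $G^f_{z_t}$.*

**Achievability.** Put $N=|\mathcal X|^n$. For each $z^n$, apply Lemma 1 to the boxes for $z^n$, with $V$ distributed as $X^n$ given $Z^n=z^n$. This gives a list of boxes for each $z^n$, known to the encoder and the decoder. Also fix one prefix-free code for $\{1,\dots,N\}$, the same for all $z^n$, with lengths $\lfloor\log(kL_N)\rfloor+1$. It exists by Kraft's inequality, since $\sum_{k\le N}1/(kL_N)=1$.

The encoder sends the codeword of the index $K$ of the first box containing $x^n$ in the list for $z^n$. On inputs of probability zero, it uses the index 1.

The decoder computes $z^n$ from $y^n$ and finds the box $S_1\times\dots\times S_n$. For each $t$, it picks $\hat x_t\in S_t$ with $P_{X,Y}(\hat x_t,y_t)>0$ and outputs $f(\hat x_t,y_t)$. For a source pair of positive probability, such a symbol exists because $x_t$ is one. As $x_t$ and $\hat x_t$ are nonadjacent in $G^f_{z_t}$, we have $f(\hat x_t,y_t)=f(x_t,y_t)$. So (1) holds.

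To bound the rate, fix $z^n$. Take independent pairs $(V_t,W_t)$ attaining the minimum (2) for the graphs $G^f_{z_t}$. Then $V=(V_1,\dots,V_n)$ has the distribution used above, and it lies in the random box $W=W_1\times\dots\times W_n$. By independence, $I(V;W)=\sum_tI(V_t;W_t)$. Hence (8) gives

$$\mathbb E[\log K\mid Z^n=z^n]\le\sum_{t\le n}H_\kappa(G^f_{z_t})+\log L_N.\tag{9}$$

Averaging (9) over $z^n$, we obtain

$$nR_n\le\mathbb E[\log K]+\log L_N+1\le nR_\kappa+2\log L_N+1.\tag{10}$$

Since $L_N\le1+n\ln|\mathcal X|$, this proves Theorem III.3.

**Converse.** Assume (5), and take any $(n,R_n)$-zero-error code. Let $M=\phi_e(X^n,Z^n)$ and $W_t=S_t(M,Z^n)$. Then $X_t\in W_t$ by construction, and $W_t\in\Gamma(G^f_{Z_t})$ by Lemma 2. We have

$$
\begin{align}
nR_n&\ge H(M)\tag{11}\\
&\ge H(X^n|Z^n)-H(X^n|M,Z^n)\tag{12}\\
&\ge\sum_{t\le n}\big[H(X_t|Z_t)-H(X_t|W_t,Z_t)\big]\tag{13}\\
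&=\sum_{t\le n}\sum_{z\in\mathcal Z}P_Z(z)\,I(X_t;W_t\mid Z_t=z)\ \ge\ nR_\kappa,\tag{14}
\end{align}
$$

where:

- (11) holds because the code is prefix-free;
- (12) is the bound $H(M)\ge I(X^n;M|Z^n)$;
- (13) uses the independence of the pairs $(X_t,Z_t)$, the subadditivity of entropy, and the fact that $(W_t,Z_t)$ is a function of $(M,Z^n)$;
- the inequality in (14) is definition (2), applied to $G_z^f$ conditionally on $Z_t=z$.

Thus $R_n\ge R_\kappa$ for every code, and the rates in (4) converge to $R_\kappa$. This proves Theorem IV.2. ∎

### C. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** For $j=1,\dots,N$ in turn, choose $B_j\in\mathcal B$ to maximize the probability of $B_j\setminus(B_1\cup\dots\cup B_{j-1})$. Until the support of $V$ is covered, each step covers a new point of it, so $N$ steps suffice. For $v$ in the support, let $c(v)$ be the first index with $v\in B_{c(v)}$, so that $K=c(V)$. All sums over $v$ below are restricted to the support.

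Fix $B\in\mathcal B$. For $j\le k\le N$, the set $B$ was a candidate at step $j$, so

$$\Pr(V\in B,\,K\ge k)\le\Pr(V\in B,\,K\ge j)\le\Pr(K=j).\tag{15}$$

Summing (15) over $j=1,\dots,k$ gives $\Pr(V\in B,\,K\ge k)\le1/k$. Summing this over $k$ gives

$$\sum_{v\in B}P_V(v)\,c(v)=\sum_{k=1}^N\Pr(V\in B,\,K\ge k)\le L_N.\tag{16}$$

Now let $V\in W\in\mathcal B$. Then

$$
\begin{align}
\mathbb E[\log K]-I(V;W)&=\mathbb E\left[\log\frac{c(V)\,P_V(V)\,P_W(W)}{P_{V,W}(V,W)}\right]\tag{17}\\
&\le\log\sum_{B\in\mathcal B}P_W(B)\sum_{v\in B}P_V(v)\,c(v)\tag{18}\\
&\le\log L_N,\tag{19}
\end{align}
$$

where (18) follows from Jensen's inequality and the fact that $P_{V,W}(v,B)>0$ implies $v\in B$, and (19) follows from (16). ∎

**Proof of Lemma 2.** Suppose that $\phi_e(x^n,z^n)=\phi_e(x'^n,z^n)=m$ and that $x_t,x'_t$ are adjacent in $G^f_{z_t}$. Choose $y_t$ witnessing this edge, as in Definition III.2. For each $s\ne t$, use (5) to choose $y_s\in g^{-1}(z_s)$ with $P_{X,Y}(x_s,y_s)P_{X,Y}(x'_s,y_s)>0$.

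Both $(x^n,y^n)$ and $(x'^n,y^n)$ then have positive probability, and both give the decoder the input $(y^n,m)$. By (1), $f(x_t,y_t)=f(x'_t,y_t)$. This contradicts the choice of $y_t$. ∎

## References

[1] N. Charpenay, M. Le Treust, and A. Roumy, "Optimal zero-error coding for computing under pairwise shared side information," arXiv:2211.03649, 2022.

[2] N. Charpenay, M. Le Treust, and A. Roumy, "Side information design in zero-error coding for computing," *Entropy*, vol. 26, no. 4, art. 338, 2024.

[3] H. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, vol. 22, no. 5, pp. 592–593, 1976.

[4] N. Alon and A. Orlitsky, "Source coding and graph entropies," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, pp. 1329–1339, 1996.

[5] P. Koulgi, E. Tuncel, S. L. Regunathan, and K. Rose, "On zero-error source coding with decoder side information," *IEEE Trans. Inf. Theory*, vol. 49, no. 1, pp. 99–111, 2003.

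[6] J. Körner, "Coding of an information source having ambiguous alphabet and the entropy of graphs," in *Trans. 6th Prague Conf. on Information Theory*, 1973, pp. 411–425.

[7] A. Orlitsky and J. R. Roche, "Coding for computing," in *Proc. 36th IEEE Symp. on Foundations of Computer Science*, 1995, pp. 502–511.

[8] D. S. Johnson, "Approximation algorithms for combinatorial problems," *J. Comput. Syst. Sci.*, vol. 9, pp. 256–278, 1974.

[9] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, pp. 383–390, 1975.

[10] J. Cardinal, S. Fiorini, G. Joret, R. M. Jungers, and J. I. Munro, "An efficient algorithm for partial order production," *SIAM J. Comput.*, vol. 39, no. 7, 2010; arXiv:0811.2572.

[11] S. Saito, H. Yagi, and T. Matsushima, "Variable-length lossy compression allowing positive overflow and excess distortion probabilities," arXiv:1701.01800, 2017.

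[12] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

[13] E. C. Posner and E. R. Rodemich, "Epsilon entropy and data compression," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 2079–2125, 1971.

[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, pp. 8–19, 1956.
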